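# Optimal Synthetic Data for High-dimensional Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic data is mostly used to train classifiers, and it is judged against the same amount of real data. The theory of which synthetic distribution is best, however, largely concerns linear regression. We determine the best synthetic data for high-dimensional classification with a random teacher. The result covers every binary or symmetric multi-class label model whose learning curve has no jump. Each synthetic sample may come from its own generator, which can be a Lipschitz network of any depth. We show that optimal synthetic data *convexifies the learning curve of real data*, and that two Gaussian generators suffice. In particular, real data is unbeatable at all sample sizes if and only if its learning curve is convex. For logistic, probit and softmax labels, covariance matching is the best choice for a single generator, and the cost of a mismatch is comparable to the squared Frobenius distance. In contrast with regression, a mean shift increases the error.

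## 1 Introduction

Generative models give a practitioner control over the distribution of part of the training set. Rezaei, Kovacevic, Locatello and Mondelli [1] asked how to use this control. For least squares on pooled real and synthetic data, they showed that the risk depends on the covariance of the synthetic features and not on their mean. They also proved that matching the target covariance is optimal under a trace normalization, when the problem is under-parameterized or the target is isotropic.

Their experiments go well beyond this theory. The tasks are multi-class classification, the samples come from pools of deep generators, and only the pooled covariance is matched. The results are compared with a "real upper bound", in which real samples replace the synthetic ones. It is not evident that this is an upper bound. This leads to the question:

> *What is the smallest classification error that synthetic data can achieve, and when is it below the error of equally many real samples?* (Q)

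**Formalization of the problem.** Labels depend on a fixed number of linear projections of the features, through a rule shared by real and synthetic data. The sample sizes are proportional to the dimension $p$. The synthetic samples are independent, have arbitrary covariances, and obey the trace normalization of [1]. We measure a dataset by the Bayes error it allows on the target distribution. Our lower bounds therefore hold for every architecture and training procedure.

**Main contributions.** The answer to (Q) is determined by the learning curve of real data alone.

- We compute the test error for any family of generators (Theorem 1). It depends only on their covariances, which need not commute. A family whose *pooled* covariance matches the target is exactly as good as real data (Corollary 1).
- We find the optimum over all families (Theorem 2). It is given by a convex envelope, and it improves on real data at some sample sizes exactly when the learning curve is not convex (Corollary 2).
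- For log-concave label models, covariance matching is the unique best choice of covariance for a single generator. No family improves on a real dataset that is $4/3$ times as large. For probit and noiseless binary labels, no family improves on real data at all (Theorem 3).
- The irrelevance of the mean shift does not extend to classification (Proposition 1).

## 2 Related work

**On the theoretical side**, precise risks for regression on pooled data appear in [1, 2, 3]. Wu et al. [4] obtain minimax rates and ridge asymptotics for data mixtures, and Ba et al. [5] quantify the value of a selected synthetic set. Jain et al. [6] study how to weight a given surrogate source. Selection guided by a surrogate classifier [7, 8] uses information on the teacher, which our generators do not have. That a mismatched training distribution can help in regression was observed in [9, 10].

The Bayes learning curve for isotropic data is due to [11, 12, 13], and it is our benchmark. Splitting the coordinates into blocks sampled at different rates is the rate-sharing device of compressed sensing [14, 15]. Our construction adapts it. The new part of Theorem 2 is the converse: no other family of generators does better.

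Gaussian equivalence for deep generators was proposed in [16], and it is known for Gram matrices [17]. For empirical risk minimization it holds under a normality assumption on projections [18], and it can fail in general [19]. We prove it for the Bayes error from a Poincaré inequality alone.

Our proofs borrow the cavity method [20], overlap concentration through a Gaussian perturbation [21], the fixed-point comparison of Yates [22], a covariance computation from stochastic localization [23], and iterated Poincaré inequalities [24].

**On the practical side**, comparisons between generated and real images give mixed results [30, 31]. The selection rule of [1] minimizes a Frobenius distance between the pooled synthetic covariance and the real one. Corollary 1 and Theorem 3 support both the pooling and, after whitening, the choice of norm.

## 3 Preliminaries

**Data model.** We use coordinates in which the target features $x\in\mathbb R^p$ have mean zero and covariance $I$. The teacher $\theta\in\mathbb R^{p\times k}$ has i.i.d. $\mathcal N(0,1)$ entries, with $k$ fixed. Labels lie in a finite set and are drawn independently according to
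$$\mathbb P(y\mid x,\theta)=P_y(\theta^\top x/\sqrt p),$$
where the functions $P_y$ are known and measurable.

We observe $n_t$ target samples and $n_s$ synthetic samples. Their features are independent of each other and of $\theta$. Write $\operatorname{tr}=\operatorname{Tr}/p$. The $i$-th synthetic feature vector has covariance $\Sigma_i$, with $\operatorname{tr}\Sigma_i=1$, and it has mean zero except in Section 4.4. We set $\Sigma_0=I$.

In the notation of [1], $\Sigma_i=M^\top M$. Thus covariance matching means $\Sigma_i=I$, and the trace condition is theirs. Sampling from a mixture of generators is covered by conditioning on the components.

**Learning curve.** For $v\in(0,1]$, take independent $\omega\sim\mathcal N(0,(1-v)I_k)$ and $\xi\sim\mathcal N(0,I_k)$. Set $P^v_y(\omega)=\mathbb E_\xi P_y(\omega+\sqrt v\,\xi)$ and
$$F(v)=\frac1k\,\mathbb E\sum_y\frac{|\nabla P^v_y(\omega)|^2}{P^v_y(\omega)},\qquad h(v)=vF(v),\qquad \mathcal E(v)=1-\mathbb E\max_yP^v_y(\omega).$$
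Here $v$ is the fraction of the logit variance that remains unknown, and $\mathcal E(v)$ is the resulting classification error. The function $\mathcal E$ is non-decreasing. It is strictly increasing wherever it lies below the error $\mathcal E(1)$ of the best constant classifier (Lemma 1). We therefore compare datasets through $v$.

Define
$$N(v)=\frac{1-v}{h(v)}\ \ (v<1),\qquad N(1)=0,\qquad v_{\rm re}(\gamma)=\min\{v:N(v)\le\gamma\}.$$
As Corollary 1 confirms, $\gamma p$ real samples give error $\mathcal E(v_{\rm re}(\gamma))$. We call $v_{\rm re}$ the *learning curve*.

**Assumptions.** The following hold throughout.

- **(A1)** $n_t/p\to\gamma_t>0$ and $n_s/p\to\gamma_s>0$. We write $\gamma=\gamma_t+\gamma_s$.
- **(A2)** For some $L$ independent of $p$, each feature vector satisfies one of two conditions. Either $\operatorname{Var}\varphi(x)\le L\,\mathbb E|\nabla\varphi(x)|^2$ for all smooth $\varphi$, or $x=A\zeta$, where $\|A\|^2\le L$ and $\zeta\in\mathbb R^p$ has independent standardized entries with fourth moments at most $L$.
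- **(A3)** The label model is not almost everywhere constant. There is a group of orthogonal $k\times k$ matrices $O$, commuting only with multiples of the identity, such that each substitution $z\mapsto Oz$ permutes the functions $P_y$.
- **(A4)** $N$ is strictly decreasing on $(0,1)$.

Assumption (A2) implies $\Sigma_i\preceq LI$. It covers the data model of [1] and every $\sqrt L$-Lipschitz function of a standard Gaussian latent vector. The symmetry in (A3) is automatic for $k=1$. It also holds for softmax and argmax labels with $k+1$ classes, after centering the logits. Assumption (A4) is what we mean by a learning curve without jumps. It holds whenever the $P_y$ are log-concave (Theorem 3).

**Risk and estimator.** Let $R$ be the smallest probability of misclassifying a fresh target sample, over all learners, averaged over $\theta$ and the data. It is attained by the Bayes classifier, which does not need to know the generators.

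## 4 Theoretical results

We first compute $R$ for a given family of generators and then optimize over families. Complete proofs are in Appendix A.

### 4.1 The error of a family of generators

**Theorem 1.** *The system*
$$v_i=\operatorname{tr}[\Sigma_iC]\quad(0\le i\le n_s),\qquad C=\Big(I+\gamma_tF(v_0)I+\frac{\gamma_s}{n_s}\sum_{i=1}^{n_s}F(v_i)\Sigma_i\Big)^{-1}\tag{1}$$
*has a coordinatewise smallest solution in $(0,1]^{n_s+1}$. For this solution,*
$$\lim_{p\to\infty}|R-\mathcal E(v_0)|=0.$$

*Proof sketch.* Samples from the posterior are dependent, but each is marginally Gaussian. We show that this suffices for their projections on a feature vector to be jointly Gaussian in the limit. A leave-one-out computation then shows that the mean posterior covariance nearly solves (1). ∎

From now on, $v_0$ refers to this solution. Formally setting $F(v)=1/(v+\sigma^2)$ and deleting the prior term $I$ recovers the under-parameterized regression formula of [1].

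**Corollary 1.** *If $\|n_s^{-1}\sum_{i\ge1}\Sigma_i-I\|_F^2=o(p)$, then $v_0\to v_{\rm re}(\gamma)$.*

Thus generators that each have low diversity can together replace real data at no cost.

### 4.2 The optimal family

For $a\ge0$, put $\bar c=1/(1+a)$ and
$$N_a(c)=\frac{1/c-1-a}{F(c)}\ \ (0<c<\bar c),\qquad N_a(\bar c)=0.$$
This is the number of samples per dimension needed to reach variance $c$ when precision $a$ is supplied for free. Note that $N_0=N$. Let $\check N_a$ be the largest convex function below $N_a$, and set
$$v_{\rm opt}=\inf\big\{v\le v_{\rm re}(\gamma_t):\ \check N_{\gamma_tF(v)}(v)\le\gamma_s\big\}.\tag{2}$$

**Theorem 2.** *Every family of generators has $v_0\ge v_{\rm opt}$. For every $\varepsilon>0$, there are at most two Gaussian generators, isotropic on complementary subspaces, that achieve $\limsup v_0\le v_{\rm opt}+\varepsilon$. Hence the infimum of the limiting test error, over all families and all learners, is $\mathcal E(v_{\rm opt})$.*

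*Proof sketch.* Take a supporting line of $\check N_a$ and divide it by $1/c-1-a$. The quotient is a concave minorant of $1/F$. We apply Jensen's inequality to it on the spectrum of $C$, once for each sample. The resulting inequalities add up to a single trace, in which the individual covariances no longer appear. ∎

Let $\check v$ be the largest convex function below $v_{\rm re}$ on $[0,\infty)$. We say that a family *beats real data* if $\liminf v_0<v_{\rm re}(\gamma)$.

**Corollary 2.**

1. $\check v(\gamma)\le v_{\rm opt}\le\min\{v_{\rm re}(\gamma),\check v(\gamma_s)\}$. *In particular, $v_{\rm opt}\to\check v(\gamma_s)$ as $\gamma_t\to0$.*
2. *No family beats real data at any $(\gamma_t,\gamma_s)$ if and only if $v_{\rm re}$ is convex.*
3. *No single generator beats real data at any $(\gamma_t,\gamma_s)$ if and only if $(1-v_{\rm re}(\gamma))/\gamma$ is non-increasing.*

In words, real data is an upper bound for all families when its marginal returns diminish. It is an upper bound for single generators when its average returns diminish.

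### 4.3 Log-concave label models

The next result applies to logistic, probit, softmax and argmax labels, at every temperature and sample size.

**Theorem 3.** *Assume (A1)–(A3), and let every $P_y$ be log-concave. Then (A4) holds, and:*

1. *If all synthetic samples have covariance $\Sigma_s$, then*
$$c_1\frac{\|\Sigma_s-I\|_F^2}{p}\le v_0-v_{\rm re}(\gamma)\le c_2\frac{\|\Sigma_s-I\|_F^2}{p},$$
*where $c_1,c_2>0$ depend only on $P,L,\gamma_t,\gamma_s$.*
2. *Every family has $v_0\ge v_{\rm re}(4\gamma/3)$.*
3. *For probit labels $y=\operatorname{sign}(z+\sigma\xi)$, where $z$ is the logit, $\xi\sim\mathcal N(0,1)$ and $\sigma\ge0$, every family has $v_0\ge v_{\rm re}(\gamma)$.*

*Proof sketch.* The Brascamp–Lieb inequality implies that $h$ is increasing, which gives the first two parts. For the third, we check that $N$ is convex. ∎

### 4.4 Mean shift

Let $h_b$ be the function $h$ of the shifted label model $P(\cdot+b)$.

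**Proposition 1.** *Consider probit labels. Let the synthetic features have covariance $I$ and mean $\mu$, with $|\mu|=\rho\sqrt p$ and $\rho>0$, and let (A2) hold after centering. Then $R\to\mathbb E\,\mathcal E(v(b))$, where $b\sim\mathcal N(0,\rho^2)$ and $v(b)$ solves*
$$v+\gamma_th(v)+\gamma_sh_b(v)=1.$$
*As $|b|$ goes from $0$ to $\infty$, $v(b)$ increases strictly from $v_{\rm re}(\gamma)$ to $v_{\rm re}(\gamma_t)$.*

This is the scaling of the mean under which [1] finds no effect in regression. Here the shift acts through the logit offset $b=\theta^\top\mu/\sqrt p$, and a large shift removes the entire benefit of the synthetic data.

## 5 An example in which real data is beaten

Let $P_\pm(z)=(1\pm\epsilon\cos z)/2$ and $q=1-v$. Direct computation gives
$$\frac1{\epsilon^2N(v)}=(1-q)\,\mathbb E\,\frac{\sin^2(\sqrt q\,\xi)/q}{e^{1-q}-\epsilon^2\cos^2(\sqrt q\,\xi)}.$$
As $\epsilon\to0$, the right side converges in $C^1[0,1]$ to $(1-q)\sinh(q)/(eq)$, whose derivative is negative on $[0,1]$. So (A4) holds for all small $\epsilon$.

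We have $N(1^-)=\gamma_c:=e/\epsilon^2-1>0$. For $\gamma\le\gamma_c$, real data and covariance matching both give $v_0=1$, and no learner improves on a constant classifier. On the other hand, $\check v(\gamma_s)<1$ for every $\gamma_s>0$. Moreover, $\mathcal E(v)<\mathcal E(1)$ for $v<1$, because the cosine changes sign. Any linear amount of synthetic data, concentrated on a small enough subspace, therefore gives a nontrivial classifier. In this regime covariance matching is a worst choice.

## 6 Conclusion

In our model, all that generators can gain over real data is obtained by dividing the samples unevenly between two subspaces. This gain is positive at some sample sizes exactly when the learning curve fails to be convex. For the standard classification models, covariance matching is the best choice for a single generator.

Several questions remain. We do not determine the optimum when (A4) fails, or for generators without the concentration in (A2). We do not know whether the factor $4/3$ can be replaced by $1$ for logistic and softmax labels. Our upper bounds use the Bayes classifier, so a fixed empirical risk minimizer may rank generators differently. Finally, generators that depend on the teacher or on the observed samples lie outside the model.

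## A Proofs of the theoretical results

**Additional notation.** Inequalities between vectors are coordinatewise. We set $\pi_0=\gamma_t$ and $\pi_i=\gamma_s/n_s$ for $i\ge1$. Mutual information and entropy are denoted by $\mathsf I$ and $\mathsf H$. The standard normal density and distribution function are $\phi$ and $\Phi$. We use four known facts.

- **(F1)** [25, 26] Let $u$ have finite fourth moments. Let $V$ be its covariance given data $D$ and $\sqrt s\,u+g$, where $g$ is an independent standard Gaussian. Then $\frac{d}{ds}\mathsf I(u;\sqrt s\,u+g\mid D)=\frac12\mathbb E\operatorname{Tr}V$ and $\frac d{ds}\mathbb E\operatorname{Tr}V=-\mathbb E\operatorname{Tr}V^2$.
- **(F2)** [27] A probability measure with log-concave density relative to $\mathcal N(a,vI)$ satisfies the Poincaré inequality with constant $v$.
- **(F3)** [28, Theorem 4.1.1] For $d_1\times d_2$ matrices $M_a$ and i.i.d. standard Gaussians $g_a$, we have $\mathbb E\|\sum g_aM_a\|\le\sqrt{2\nu\log(d_1+d_2)}$, where $\nu=\max\{\|\sum M_aM_a^\top\|,\|\sum M_a^\top M_a\|\}$.
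- **(F4)** [29] The function $\lambda=\phi/(1-\Phi)$ is convex, and $0<\lambda'<1$.

### A.1 The scalar functions

Call a label model *smooth* if each $P_y$ is bounded below by a positive constant and has bounded first and second derivatives.

**Lemma 1.** *The function $F$ is continuous and non-increasing on $(0,1]$, it is positive on $(0,1)$, and $h(0^+)=0$. The function $\mathcal E$ is continuous and has the monotonicity stated in Section 3.*

*For every $\eta>0$, there is a smooth model $\tilde P$ with the symmetry (A3) such that $\mathbb E\,\mathrm{TV}(P(z),\tilde P(z))\le\eta$ for $z\sim\mathcal N(0,I_k)$. Any such model satisfies $\sup|\tilde h-h|=O(\eta^{1/4})$ and $\sup|\tilde{\mathcal E}-\mathcal E|\le\eta$.*

*Proof.* For $v<v'$, the function $P^{v'}$ is a Gaussian average of $P^v$. Jensen's inequality gives the monotonicity of $F$ and $\mathcal E$. The equality $\mathcal E(v)=\mathcal E(v')$ forces one label to maximize $P^v$ almost everywhere, and then $\mathcal E(v)=\mathcal E(1)$. If $F(v)=0$ with $v<1$, then $P^v$ is constant, and hence so is $P$.

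To obtain $\tilde P$, convolve $P$ with a narrow isotropic Gaussian and mix in a little of the uniform distribution. Couple labels $y,\tilde y$ at $z=\omega+\sqrt v\xi$ so that they differ with probability at most $\eta$. This gives the bound for $\mathcal E$.

Gaussian integration by parts gives
$$kh(v)=\mathbb E\,|\mathbb E[\xi\mid y,\omega]|^2=\sup_\varphi\mathbb E\big[2\xi\cdot\varphi(y,\omega)-|\varphi(y,\omega)|^2\big].\tag{3}$$
The maximizer has fourth moment at most $\mathbb E|\xi|^4$. Setting it to zero where its norm exceeds $t\ge1$ loses $O(t^{-2})$. Replacing $y$ by $\tilde y$ then loses $O(t^2\sqrt\eta)$. Take $t=\eta^{-1/8}$, and repeat with the two models exchanged.

Finally, $\tilde F$ and $\tilde{\mathcal E}$ are continuous on $[0,1]$. The continuity claims and $h(0^+)=0$ follow by uniform approximation. ∎

### A.2 A central limit theorem for coupled Gaussian directions

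**Lemma 2.** *Let $x$ be centered, have covariance $\Sigma$, and satisfy (A2). Let $(g^1,\dots,g^m)$ be independent of $x$, with $m$ fixed. Assume that each $g^a$ is marginally a centered Gaussian with covariance at most $I$. The joint law is arbitrary. If $g^a\cdot\Sigma g^b/p\to\Omega_{ab}$ in probability, for a deterministic $\Omega$, then $(x\cdot g^a/\sqrt p)_a$ converges in law to $\mathcal N(0,\Omega)$.*

*Proof.* Fix coefficients $t_a$ and put $u=\sum_at_ag^a/\sqrt p$. It suffices to prove the limit for $x\cdot u$. If $x=A\zeta$, then $\|A^\top u\|_\infty\to0$ in probability, and Lyapunov's theorem applies conditionally on $u$.

In the Poincaré case, $\Lambda(\tau)=\log\mathbb Ee^{\tau\cdot x}$ is finite near zero. Let $\kappa_j=\nabla^j\Lambda(0)$ be the cumulant tensors. For a symmetric tensor $S$ of order $j$, define the polynomial
$$Q_S(x)=\big\langle S,\nabla_\tau^je^{\tau\cdot x-\Lambda(\tau)}\big\rangle\big|_{\tau=0}.$$
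For $j\ge1$, we have $\mathbb EQ_S=0$ and $\partial_aQ_S=jQ_{S(a,\cdot)}$. Applying the Poincaré inequality $j$ times gives $\mathbb EQ_S^2\le L^j(j!)^2\|S\|_F^2$.

Write $\mathbb E_\tau$ for the expectation tilted by $e^{\tau\cdot x-\Lambda(\tau)}$, and $K_j$ for constants depending only on $j$ and $L$. For any polynomial $\varphi$,
$$\big|\langle S,\nabla^j_\tau\mathbb E_\tau\varphi\rangle|_{\tau=0}\big|=|\operatorname{Cov}(\varphi,Q_S)|\le K_j\|S\|_F(\mathbb E|\nabla\varphi|^2)^{1/2}.$$
Taking $\varphi=b\cdot x$ gives
$$|\kappa_{j+1}(b,S)|\le K_j|b|\,\|S\|_F.\tag{4}$$

Next take $\varphi=x^\top Ux$. Then $\mathbb E|\nabla\varphi|^2\le4L\|U\|_F^2$ and $\mathbb E_\tau\varphi=\langle U,\nabla^2\Lambda+\nabla\Lambda\nabla\Lambda^\top\rangle$. By the Leibniz rule, the second summand contributes a combination of terms $\langle U,(\kappa_{l+1}\otimes\kappa_{j-l+1})S\rangle$ with $1\le l<j$. Each factor is viewed here as an operator from tensors to vectors, and is bounded by (4). Hence, for $j\ge1$,
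$$|\kappa_{j+2}(U,S)|\le K_j\|U\|_F\|S\|_F.\tag{5}$$

For $j\ge3$, view the slice $M_a=\kappa_j(a,\cdot)$ as a $p\times p^{j-2}$ matrix. Bounds (4) and (5) control the two norms in (F3). So $\mathbb E\|\kappa_j(g,\cdot)\|=O(\sqrt{\log p})$ for a standard Gaussian $g$. By Jensen's inequality, the same holds for each $g^a$. Consequently,
$$|\kappa_j(u,\dots,u)|\le p^{-1/2}|u|^{j-1}\sum_a|t_a|\,\|\kappa_j(g^a,\cdot)\|\to0$$
in probability. The method of moments, applied conditionally on $u$, concludes the proof. ∎

### A.3 Smooth label models

Add to the data the observation $w=\sqrt s\,\theta+g$, where $g$ is standard Gaussian. Call the enlarged data $D$, and let $R(D)$ be its Bayes error. Put
$$m=\mathbb E[\theta\mid D],\qquad \bar C=\tfrac1k\mathbb E(\theta-m)(\theta-m)^\top,\qquad\hat v_i=\operatorname{tr}[\Sigma_i\bar C].$$
Note that $0\preceq\bar C\preceq I$.

**Proposition 2.** *Let $P$ be smooth and have the symmetry (A3). Assumption (A4) is not needed. For every $s_0\in(0,1/2)$, there are $s=s_p\in[s_0,2s_0]$ such that $R(D)-\mathcal E(\hat v_0)\to0$ and*
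$$\max_i|\hat v_i-\operatorname{tr}[\Sigma_iG^{-1}]|\to0,\qquad G=(1+s)I+\sum_{j\ge0}\pi_jF(\hat v_j)\Sigma_j.$$

*Proof.* In Steps 1–3 we view $\theta$ as a vector in $\mathbb R^{pk}$.

**Step 1: choice of $s$.** Let $V=\operatorname{Cov}(\theta\mid D)$, $\chi(s)=\mathbb E\operatorname{Tr}V\in[0,pk]$ and $\delta=p^{-1/4}$. By (F1),
$$\int_{s_0}^{2s_0}\Big(\mathbb E\|V\|_F^2+\frac{\chi(s)-\chi(s+\delta)}{\delta}\Big)ds\le2pk.$$
We choose $s$ so that both terms of the integrand are $O(p)$.

**Step 2: concentration of the log-likelihood.** Consider a general Gaussian observation $H\theta+g$, where $H$ has bounded norm and $O(p)$ rows. Let
$$\Psi_H=\log\mathbb E_{\theta'}\Big[e^{-|H(\theta-\theta')|^2/2-g\cdot H(\theta-\theta')}\prod_iP_{y_i}(\theta'^\top x_i/\sqrt p)\Big],$$
where $\theta'$ is drawn from the prior and the product runs over all samples. We claim that $\operatorname{Var}\Psi_H=O(p)$.

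Given $(\theta,g)$, the samples are independent, and deleting one changes $\Psi_H$ by $O(1)$. By the Efron–Stein inequality, the conditional variance is $O(p)$.

Now differentiate $\mathbb E[\Psi_H\mid\theta,g]$ in $(\theta,g)$. The exponential factor contributes a gradient of mean squared norm $O(p)$. The law of $y_i$ contributes
$$p^{-1/2}\,\mathbb E\big[(\Psi_H-\Psi_H^{-i})\,x_i\,\nabla\log P_{y_i}(z_i)^\top\mid\theta,g\big],\qquad z_i=\theta^\top x_i/\sqrt p.$$
Here $\Psi_H^{-i}$ omits sample $i$, and it can be subtracted because the score has conditional mean zero. For any scalar variable $Z$, we have $|\mathbb E[x_iZ]|^2\le L\,\mathbb EZ^2$. So each such term has norm $O(p^{-1/2})$, and their sum has norm $O(\sqrt p)$. The Gaussian Poincaré inequality proves the claim.

**Step 3: concentration of overlaps.** Fix $0\preceq M\preceq I_{pk}$ and let $Q=(\theta-m)\cdot M(\theta-m)$. Introduce a further observation $w'=\sqrt\delta M^{1/2}\theta+g'$. Denote its conditional densities by $\mathsf p$, and let $\mathsf q$ be the density of $\mathcal N(\sqrt\delta M^{1/2}m,I)$. Then
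$$\frac\delta2Q+\sqrt\delta\,g'\cdot M^{1/2}(\theta-m)=\log\frac{\mathsf p(w'\mid\theta)}{\mathsf p(w'\mid D)}+\Delta,\qquad\Delta=\log\frac{\mathsf p(w'\mid D)}{\mathsf q(w')}.$$
The first term on the right is a difference of two variables $\Psi_H$, so its standard deviation is $O(\sqrt p)$.

Since $M\preceq I$, the observation $w'$ can be simulated from one of the form $\sqrt\delta\,\theta+g''$. It therefore lowers the mean squared error of $M^{1/2}\theta$ by at most $\chi(s)-\chi(s+\delta)$. By (F1),
$$\mathbb E\Delta=\tfrac\delta2\mathbb EQ-\mathsf I(\theta;w'\mid D)\le\tfrac\delta2\big(\chi(s)-\chi(s+\delta)\big)=O(\delta^2p).$$
As for any log-likelihood ratio, $\mathbb E|\Delta|\le\mathbb E\Delta+1$. We conclude that
$$\mathbb E|Q-\mathbb EQ|=O(\sqrt p/\delta+\delta p)=O(p^{3/4}).$$
By linearity, this holds uniformly over all $M$ of bounded norm.

Let $\theta^1,\theta^2,\dots$ be independent draws from the posterior. The variables $m\cdot M(\theta-m)$ and $\theta^1\cdot M\theta^2-m\cdot Mm$ have conditional second moments $O(\|V\|_F^2+|m|^2\|V\|_F)$. The mean of this bound is $O(p^{3/2})$. The Gaussian form $\theta\cdot M\theta$ also concentrates. Hence $m\cdot Mm/p$ and $\theta^1\cdot M\theta^2/p$ concentrate around their common mean.

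Return to matrix notation. For a $p\times p$ matrix $M$, the matrix $\mathbb E[m^\top Mm]$ commutes with the group in (A3), so it is scalar. Thus, uniformly over deterministic $M$ of bounded norm,
$$\theta^{a\top}M\theta^b/p=\big(\operatorname{tr}[M(I-\bar C)]+\mathbf 1_{a=b}\operatorname{tr}[M\bar C]\big)I_k+o_{\mathbb P}(1).\tag{6}$$
Deleting one sample changes the posterior density by a bounded factor. So (6) also holds for draws from any leave-one-out posterior, with the same $\bar C$.

**Step 4: the equation for $\bar C$.** Fix a deterministic $A$ with $\|A\|\le1$. Gaussian integration by parts in $\theta$ gives
$$\mathbb E\langle\theta,A^\top m\rangle_F=\mathbb E\langle\nabla_\theta\log\mathsf p(D\mid\theta),A^\top m\rangle_F.$$
The gradient equals $\sqrt s\,g+\sum_ix_i\nabla\log P_{y_i}(z_i)^\top/\sqrt p$. We integrate the first term by parts in $g$, using $\partial m/\partial w=\sqrt s\,V$. This yields
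$$\operatorname{tr}[A(I-\bar C)]=s\operatorname{tr}[A\bar C]+\frac1{kp}\sum_iJ_i,\qquad J_i=\mathbb E\sum_y\frac{\langle\nabla P_y(z)\rangle\cdot\langle uP_y(z)\rangle}{\langle P_y(z)\rangle}.\tag{7}$$
The sum runs over all real and synthetic samples. The bracket averages $z=\theta^\top x_i/\sqrt p$ and $u=\theta^\top Ax_i/\sqrt p$ over the posterior without sample $i$.

Take any sequence of choices of $i$ and $A$. Pass to a subsequence along which the traces in (6) converge for $M=\Sigma_i,\ A\Sigma_i,\ A\Sigma_iA^\top$. In particular, let $\hat v_i\to v$ and $\operatorname{tr}[A\Sigma_i\bar C]\to c$.

The leave-one-out draws $\theta^a$ are independent of $x_i$, and each has the law of the prior. By Lemma 2 and (6), any finite number of the pairs $(z^a,u^a)$ converge jointly in law to $(\omega,\omega')+(\xi^a,\xi'^a)$. The summands are independent centered Gaussian pairs, with
$$\operatorname{Cov}\omega=(1-v)I_k,\qquad\operatorname{Cov}\xi^a=vI_k,\qquad\operatorname{Cov}(\xi'^a,\xi^a)=cI_k.$$

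The denominator in (7) is bounded below, so its reciprocal can be approximated uniformly by polynomials. This reduces $J_i$ to expectations over finitely many draws. These converge because $u$ has bounded second moment. In the limit, the three brackets become
$$\nabla P_y^v(\omega),\qquad\omega'P^v_y(\omega)+c\nabla P_y^v(\omega),\qquad P_y^v(\omega).$$
Since $\sum_y\nabla P^v_y=0$, we obtain $J_i\to kcF(v)$.

It follows that $J_i=kF(\hat v_i)\operatorname{tr}[A\Sigma_i\bar C]+o(1)$, uniformly in $i$ and $A$. Now (7) reads $\operatorname{tr}[A(I-G\bar C)]=o(1)$. Taking $A=\Sigma_iG^{-1}/L$ proves the second claim.

Finally, $R(D)=1-\mathbb E\max_y\langle P_y(z)\rangle$, where $z$ is now formed from the test point and the full posterior. The same polynomial approximation gives $R(D)=\mathcal E(\hat v_0)+o(1)$. ∎

### A.4 Stability of the fixed point

Set $r_i=1/v_i-1$ and $f(r)=F(1/(1+r))$. The function $f$ is continuous and non-decreasing. By (A4) and Lemma 1, $f(r)/r=1/N(1/(1+r))$ decreases strictly to zero. For $B\succeq0$ and $r\ge0$, define
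$$S_i(B)=\frac1{\operatorname{tr}[\Sigma_i(I+B)^{-1}]}-1,\qquad T_s(r)_i=S_i\Big(sI+\sum_{j\ge0}\pi_jf(r_j)\Sigma_j\Big).$$
System (1) is $r=T_0(r)$.

The maps $S_i$ are monotone and uniformly Lipschitz on sets of bounded operator norm, and $S_i(bI)=b$. The quantity $1+S_i(B)$ is a weighted harmonic mean of the eigenvalues of $I+B$. Harmonic means are concave and homogeneous, so
$$S_i(sI+tB)\ge s+tS_i(B)\qquad(0\le t\le1).\tag{8}$$

If $r\le T_0(r)+1$, then $\max r\le1+\gamma Lf(\max r)$. Hence $r\le K$ for a constant $K$ independent of $p$. By monotonicity, the supremum $r^*$ of all $r$ with $r\le T_0(r)$ is the largest fixed point. It gives the smallest solution of (1).

**Lemma 3.**

1. *For every $\varepsilon>0$, there is $\delta>0$ such that $r\le T_0(r)+\delta$ implies $r_0\le r_0^*+\varepsilon$. The choice of $\delta$ is uniform in $p$, in the covariances, and in $\gamma_t$ within a compact subset of $(0,\infty)$.*
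2. *If $r\ge T_s(r)-\delta$ with $\delta<s$, then $r\ge r^*$.*

*Proof.* For part 1, we may assume $\delta\le1$ and $\varepsilon<r_0\le K$. Every coordinate of $T_0(r)$ is then at least $c=\min\{\varepsilon,\gamma_tf(\varepsilon)\}$. Replacing each $r_i$ by $\max\{r_i,c\}$ preserves the hypothesis, so assume $c\le r\le K$.

Let $t=1-\varepsilon/K$. By compactness, there is $t'\in(t,1]$ with $f(tx)\ge t'f(x)$ on $[c,K]$. If $\delta\le(t'-t)c$, then (8) gives
$$T_0(tr)\ge t'T_0(r)\ge t'(r-\delta)\ge tr.$$
Hence $r^*\ge tr$, which proves part 1.

For part 2, let $t$ be the largest number in $[0,1]$ with $r\ge tr^*$. From $f(tx)\ge tf(x)$ and (8), we get $r\ge tr^*+s-\delta$. This forces $t=1$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

The following lemma removes both the smoothing and the Gaussian observation.

**Lemma 4.** *Let $D^+$ consist of data $D$ and $l$ fresh target samples. Let $U$ be such that $(D,U)$ is independent of the fresh samples and the test sample given $\theta$. Then*
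$$R(D^+)\le R(D,U)+\sqrt{\mathsf I(\theta;U\mid D)/(2l)}.$$

*Proof.* Let $D_j$ consist of $D$ and the first $j-1$ fresh samples. The chain rule and data processing give $\sum_j\mathsf I(y_j;U\mid x_j,D_j)\le\mathsf I(\theta;U\mid D)$. For the index $j$ of the smallest term, Pinsker's inequality bounds $R(D_j)-R(D_j,U)$ by the stated square root. Finally, $R(D^+)\le R(D_j)$ and $R(D_j,U)\le R(D,U)$. ∎

**Proof of Theorem 1.** Fix a small $\varepsilon>0$, and put $l=\lfloor\varepsilon p\rfloor$ and $s_0=\varepsilon^2$. Take $\tilde P$ from Lemma 1, with $\eta$ sufficiently small in terms of $\varepsilon$.

By (A2), $|x|^2/p\to1$ in probability, uniformly over the samples. The law of each logit thus converges to $\mathcal N(0,I_k)$ in total variation. For large $p$, we can couple each label with a smoothed label so that they differ with probability at most $2\eta$. By Fano's inequality, the label vectors satisfy $\mathsf H(\tilde y\mid y)+\mathsf H(y\mid\tilde y)\le\varepsilon^2p$. Also, $\mathsf I(\theta;w)\le kps_0$.

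Apply Proposition 2 to the smoothed model with $n_t\pm l$ real samples. Let $\tilde R_\pm$ be the two Bayes errors, and let $\hat r^\pm$ be the vectors with entries $1/\hat v_i-1$. Then
$$\tilde R_+-O(\sqrt\varepsilon)\le R\le\tilde R_-+O(\sqrt\varepsilon).\tag{9}$$
The right inequality is Lemma 4 in the original model, with $U=(\tilde y,w)$. The left one is Lemma 4 in the smoothed model, with $U=y$. In each case, changing the test label costs at most $2\eta$.

Let $T_s^\pm$ be the maps with $\gamma_t\pm\varepsilon$ in place of $\gamma_t$. By Proposition 2, $\hat r^\pm$ is a fixed point of $T^\pm_s$ up to $o(1)$, once $f$ is replaced by $\tilde f$. Lemma 1 gives $|\tilde f(r)-f(r)|=O(\eta^{1/4})(1+r)$. For small $\eta$, the argument that gave $r\le K$ therefore bounds $\hat r^\pm$ independently of $\eta$ and $\varepsilon$. So, for small $\eta$ and large $p$,
$$\|\hat r^\pm-T_s^\pm(\hat r^\pm)\|_\infty<s_0.$$

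Write $o_\varepsilon(1)$ for terms that vanish as $\varepsilon\to0$, uniformly in large $p$. We have $\hat r^+\le T_0(\hat r^+)+O(\varepsilon)$, so Lemma 3(1) gives $\hat r^+_0\le r_0^*+o_\varepsilon(1)$.

By Lemma 3(2), $\hat r^-$ dominates the largest fixed point of $T_0^-$. Since $r^*\le T_0^-(r^*)+O(\varepsilon)$, Lemma 3(1) gives $\hat r_0^-\ge r^*_0-o_\varepsilon(1)$.

By Proposition 2 and Lemma 1, it follows that $\tilde R_+\ge\mathcal E(v_0)-o_\varepsilon(1)$ and $\tilde R_-\le\mathcal E(v_0)+o_\varepsilon(1)$. Letting $\varepsilon\to0$ in (9) finishes the proof. ∎

**Remark.** For $k=1$, the proof never uses that real and synthetic samples share a label model. It remains valid when the synthetic samples have a second known label model satisfying (A3) and (A4). The terms $i\ge1$ of (1) then use the function $F$ of that model.

**Proof of Corollary 1.** For a scalar $r$ in a bounded range, the hypothesis gives $T_0(r\mathbf 1)_i=\gamma f(r)+o(1)$, uniformly in $i$. Let $r_{\rm re}=1/v_{\rm re}(\gamma)-1$, so that $r_{\rm re}=\gamma f(r_{\rm re})$. Lemma 3(1) gives $r_0^*\ge r_{\rm re}-o(1)$.

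Conversely, $r=\max r^*$ satisfies $r\le\gamma f(r)+o(1)$. Since $r>\gamma f(r)$ for all $r>r_{\rm re}$, we get $\max r^*\le r_{\rm re}+o(1)$. ∎

### A.6 Proofs of Theorem 2 and Corollary 2

The function $N_a$ is nonnegative and lower semicontinuous, and it tends to infinity at $0$. Hence
$$\check N_a(v)=\min\{w_1N_a(c_1)+w_2N_a(c_2):\ w_j\ge0,\ w_1+w_2=1,\ w_1c_1+w_2c_2=v\},\tag{10}$$
and the minimum is attained. For $v\le v_{\rm re}(\gamma_t)$, we have $v\le1/(1+\gamma_tF(v))$, with equality at the endpoint. So the set in (2) is well defined and nonempty.

**Lemma 5.** *Let $a\ge0$ and $\pi_i>0$, and let $\Sigma_i\succeq0$ satisfy $\operatorname{tr}\Sigma_i=1$. Suppose that*
$$C^{-1}=(1+a)I+\sum_i\pi_iF(v_i)\Sigma_i,\qquad v_i=\operatorname{tr}[\Sigma_iC]<1.$$
*Then $\sum_i\pi_i\ge\check N_a(\operatorname{tr}C)$.*

*Proof.* Put $B=\sum_i\pi_iF(v_i)\Sigma_i=C^{-1}-I/\bar c$. All coefficients in this sum are positive, so $\operatorname{tr}C<\bar c$. Let $\ell$ be a supporting line of $\check N_a$ at $\operatorname{tr}C$. Since $\ell(\bar c)\le0$, we can write $\ell(c)=\alpha(1-c/\bar c)-\beta$ with $\beta\ge0$.

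On $(0,\bar c)$, the function
$$\psi(c)=\frac{\ell(c)}{1/c-1/\bar c}=\alpha c-\frac{\beta c}{1-c/\bar c}$$
is concave. It satisfies $\psi\le1/F$, because $\ell\le N_a$.

Let $(c_j,u_j)$ be the eigenpairs of $C$. If $c_j=\bar c$, then $Bu_j=0$, and so $\Sigma_iu_j=0$ for every $i$. Thus the weights $u_j^\top\Sigma_iu_j/p$ define a probability distribution on the eigenvalues $c_j<\bar c$, with mean $v_i$. Jensen's inequality gives
$$\sum_i\pi_i\ \ge\ \sum_i\pi_iF(v_i)\psi(v_i)\ \ge\ \frac1p\sum_{j:\,c_j<\bar c}\psi(c_j)\,u_j^\top Bu_j\ =\ \frac1p\sum_{j:\,c_j<\bar c}\ell(c_j).$$
Since $\ell(\bar c)\le0$, the last expression is at least $p^{-1}\sum_j\ell(c_j)=\ell(\operatorname{tr}C)$. ∎

**Proof of Theorem 2.** The lower bound is trivial if $v_0=1$. Otherwise $a=\gamma_tF(v_0)>0$, and every $v_i\le1/(1+a)<1$. For $i=0$, this says that $v_0\le v_{\rm re}(\gamma_t)$. Lemma 5, applied to the synthetic samples, gives $\check N_a(v_0)\le\gamma_s$. Hence $v_0\ge v_{\rm opt}$.

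For the upper bound, take $v\le v_{\rm opt}+\varepsilon$ in the set in (2), and put $a=\gamma_tF(v)$. Take a minimizer in (10), discarding a point of weight zero if there is one. Choose complementary orthogonal projections $\Pi_j$ with $\operatorname{tr}\Pi_j\to w_j$. Let generator $j$ be $\mathcal N(0,\Pi_j/\operatorname{tr}\Pi_j)$, which satisfies (A2). The budget allows us to draw at least $(w_jN_a(c_j)-o(1))p$ samples from it.

Evaluate the matrix $C$ in (1) at the trial point that equals $v$ for $i=0$ and $c_j$ on the samples of generator $j$. Since $1+a+N_a(c_j)F(c_j)=1/c_j$, we get
$$C\preceq\sum_j(c_j+o(1))\Pi_j.$$
The corresponding vector $r$ therefore satisfies $r\le T_0(r)+o(1)$. Lemma 3(1) gives $\limsup v_0\le v$. ∎

**Proof of Corollary 2.** *Part 1.* If $v_0<1$, apply Lemma 5 with $a=0$, counting the real samples as one more generator. This gives
$$\gamma\ge\check N_0(v_0),\tag{11}$$
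which is trivial if $v_0=1$. Take a minimizer in (10). We have $c_j=v_{\rm re}(N(c_j))$, and $\check v$ is convex and non-increasing. Hence $v_0\ge\check v(\check N_0(v_0))\ge\check v(\gamma)$, and Theorem 2 gives $v_{\rm opt}\ge\check v(\gamma)$.

Corollary 1 gives $v_{\rm opt}\le v_{\rm re}(\gamma)$. Next, write $\gamma_s=w_1g_1+w_2g_2$ as a convex combination. Repeat the construction above with $(w_jg_j+o(1))p$ samples in block $j$ and with $c_j=v_{\rm re}(g_j)$. Since $1+g_jF(c_j)=1/c_j$, it gives
$$\limsup v_0\le w_1v_{\rm re}(g_1)+w_2v_{\rm re}(g_2).\tag{12}$$
Thus $v_{\rm opt}\le\check v(\gamma_s)$.

*Part 2.* If $v_{\rm re}$ is convex, part 1 gives $v_{\rm opt}=v_{\rm re}(\gamma)$. Otherwise $\check v(\gamma_s)<v_{\rm re}(\gamma_s)$ for some $\gamma_s>0$. Since $v_{\rm re}$ is continuous, $v_{\rm opt}<v_{\rm re}(\gamma_t+\gamma_s)$ for small $\gamma_t$.

*Part 3.* We have $(1-v_{\rm re}(\gamma))/\gamma=h(v_{\rm re}(\gamma))$, so the condition says that $h$ is non-decreasing. For a single covariance $\Sigma_s$, all $v_i$ with $i\ge1$ equal some $v_s$. The identity $\operatorname{tr}[C^{-1}C]=1$ reads
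$$v_0+\gamma_th(v_0)+\gamma_sh(v_s)=1.\tag{13}$$
Let $d_j$ and $c_j$ be the corresponding eigenvalues of $\Sigma_s$ and $C$. Since $\operatorname{tr}\Sigma_s=1$,
$$v_0-v_s=\frac{\gamma_sF(v_s)}{2p^2}\sum_{j,l}(d_j-d_l)^2c_jc_l\ge0.\tag{14}$$
If $h$ is non-decreasing, these identities give $v_0+\gamma h(v_0)\ge1$, that is, $v_0\ge v_{\rm re}(\gamma)$.

Conversely, suppose that the ratio is larger at some $g_1$ than at some $\gamma_s<g_1$. Use (12) with $g_2=0$ and $w_1=\gamma_s/g_1$, which requires only one generator. Its right side is below $v_{\rm re}(\gamma_s)$, so this generator beats real data for small $\gamma_t$. ∎

### A.7 Proof of Theorem 3

Let $z=\omega+\sqrt v\xi$ and $V=\operatorname{Cov}(z\mid y,\omega)$. Observing $\omega$ is equivalent to observing $z$ through a Gaussian channel with signal-to-noise ratio $r=1/v-1$. By (3), $kh=k-(1+r)\mathbb E\operatorname{Tr}V$. Hence (F1) gives
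$$k\frac{dh}{dr}=-\mathbb E\operatorname{Tr}[V-V^2/v].$$
By (F2), $0\prec V\preceq vI$. The right side is therefore negative unless $V=vI$ almost surely, which would give $h(v)=0$. It is also continuous in $r>0$. So $h'$ is continuous and positive on $(0,1)$. This implies (A4) and $F(1)>0$.

**Part 1.** The numbers $v_0$, $v_s$ and $v_{\rm re}=v_{\rm re}(\gamma)$ lie in the compact interval $[1/(1+K),1/(1+\gamma_tF(1))]\subset(0,1)$. By (13),
$$[v_0+\gamma h(v_0)]-[v_{\rm re}+\gamma h(v_{\rm re})]=\gamma_s[h(v_0)-h(v_s)].$$
So $v_0-v_{\rm re}$ is comparable to $v_0-v_s$. In (14), the factors $F(v_s)$ and $c_j$ are bounded above and below by positive constants. It remains to note that $\sum_{j,l}(d_j-d_l)^2=2p\|\Sigma_s-I\|_F^2$.

**Part 2.** Since $h$ increases and $F$ does not, $h(c)\le h(v)\max\{1,c/v\}$. Therefore
$$N(c)\ge\frac{1-c}{h(v)}\min\Big\{1,\frac vc\Big\}\ge\frac{1-c}{h(v)}\Big(1-\frac c{4v}\Big)_+.$$
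A product of nonnegative, non-increasing convex functions is convex, so the last expression is convex in $c$. Evaluating it at $c=v$ gives $\check N_0(v)\ge\frac34N(v)$. Now (11) yields $N(v_0)\le4\gamma/3$.

**Part 3.** By (11), it suffices to show that $N$ is convex. With $J=\phi^2/(\Phi(1-\Phi))$, the shifted probit model has
$$h_b(v)=\frac v{v+\sigma^2}\,\mathbb E\,J\Big(\frac{\omega+b}{\sqrt{v+\sigma^2}}\Big).\tag{15}$$
Write $N^{(\sigma)}$ for the function $N$ at noise level $\sigma$. Setting $b=0$ gives
$$N^{(\sigma)}(v)=(1+\sigma^2)\Big(1+\frac{\sigma^2}v\Big)N^{(0)}\Big(\frac{v+\sigma^2}{1+\sigma^2}\Big).$$
By the product property just used, we may take $\sigma=0$.

We have $J(t)=\phi(t)(\lambda(t)+\lambda(-t))$. Combining the two Gaussian densities in (15) gives, with $q=1-v$,
$$N^{(0)}=\sqrt{2\pi}\,\frac{u(q)}{G(q)},\qquad u(q)=\frac q{\sqrt{1-q}},\qquad G(q)=2\,\mathbb E\lambda(\sqrt q\,\xi).$$

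We first bound $\lambda''$. Let $Z$ be a standard normal conditioned to exceed $t$ and then centered. Its variance is $W=1-\lambda'(t)$, and its third moment is $\lambda''(t)$. Apply Cauchy–Schwarz to $\operatorname{Cov}(aZ+Z^2,Z)$, and then use (F2). This gives
$$(aW+\lambda'')^2\le W(a^2+4W)\qquad\text{for every }a\in\mathbb R.$$
The discriminant condition is $(\lambda'')^2\le4W^2(1-W)$. Hence $\lambda''\le\kappa:=4/\sqrt{27}$.

Gaussian integration by parts now gives
$$G'=\mathbb E\lambda''(\sqrt q\xi)\le\kappa,\qquad2G'+qG''=\mathbb E\Big[\frac{3+\xi^2}2\lambda''(\sqrt q\xi)\Big]\le2\kappa.$$
By (F4), $G\ge2\lambda(0)=2\sqrt{2/\pi}>2\kappa$.

Finally, $u'=(1-q/2)(1-q)^{-3/2}$ and $u''=(1-q/4)(1-q)^{-5/2}$, so $u''\ge u'\ge u/q$. Therefore
$$G^2\Big(\frac uG\Big)''\ge u''G-\frac uq(2G'+qG'')-2\Big(u'-\frac uq\Big)G'\ge u'(G-2\kappa)>0.\qquad∎$$

### A.8 Proof of Proposition 1

Let $b=\theta^\top\mu/\sqrt p$. Obtain $\theta'$ from $\theta$ by resampling its component along $\mu$. Put $b'=\sqrt{1-1/p}\,b+\rho\xi/\sqrt p$, with $\xi$ an independent standard normal. Then $b'\sim\mathcal N(0,\rho^2)$ is independent of $\theta'$, and $\mathsf I(\theta;b')=\frac12\log p$.

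Consider a second problem with teacher $\theta'$ and centered features $X$. Its synthetic labels follow $P(\cdot+b')$, and $b'$ is revealed to the learner. Call its labels $y'$ and its Bayes error $R'$. Both label models are log-concave, so the remark in A.5 applies for each value of $b'$. With all covariances equal to $I$, system (1) reduces to the stated equation, whose left side is increasing in $v$. By dominated convergence, $R'\to\mathbb E\,\mathcal E(v(b'))$.

The logits in the two problems differ by $O_{\mathbb P}(p^{-1/2})$. Each pair of labels, including the test labels, can thus be coupled to agree with probability $1-o(1)$. By Fano's inequality,
$$\mathsf I(\theta;b',y'\mid X,y)=o(p),\qquad\mathsf I(\theta';y\mid X,y',b')=o(p).$$
We apply Lemma 4 in both directions and display the dependence on $\gamma_t$. For every small $\varepsilon>0$,
$$R'(\gamma_t+\varepsilon)-o(1)\le R(\gamma_t)\le R'(\gamma_t-\varepsilon)+o(1).$$
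The solution $v(b)$ is continuous in $\gamma_t$, so $R$ and $R'$ have the same limit.

By (F4), $(\log J)''(t)=-2+\lambda'(t)+\lambda'(-t)<0$. The even function $J$ therefore decreases strictly to zero in $|t|$, and so does its convolution with a centered Gaussian. By (15), $h_b(v)$ decreases strictly to zero in $|b|$. This gives the monotonicity and the limits of $v(b)$. ∎
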